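# One Coin-Flipping Neuron Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A coin-flipping neural network (CFNN) draws its weights at random and answers by majority vote. The known universal CFNNs contain a large nonlinear network, either on the data or in the generator of the weights, and a tradeoff between the two has been proposed. We show that neither is needed. For weights that are linear in i.i.d. light-tailed noise, we determine how many neurons it takes to solve every classification problem: one if the noise is asymmetric, two if it is symmetric but not Gaussian, and unboundedly many if it is Gaussian. For biased coins, one neuron also suffices with polynomially many parameters. The median output of a *linear* network with dropout approximates any deep ReLU network of size $s$ to error $\epsilon$, at width $\mathrm{poly}(s,\log(1/\epsilon))$. On Boolean inputs, a single perceptron with polynomially many unreliable connections computes exactly PP/poly. These results prove the conjecture of Sieradzki, Hodos, Yehuda and Schuster with the least possible number of neurons. The price is the number of votes, which must be exponential in the worst case.

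## 1 Introduction

How much of a neural network can be replaced by randomness? The nonlinear units appear to be the one part that cannot. For example, take a network without activation functions and keep each hidden unit with probability $p$. Every run computes an affine function, and so does the average of many runs. Such a model cannot even represent XOR.

Randomized algorithms, however, are amplified by a *majority* of their runs. A majority of signs reads off the median of the output. Unlike the mean, the median of a sum of independent variables is not additive.

In this work we show that this failure of additivity can do the work of an entire deep network. For $p=1/2$, the majority vote of the model above is still a linear classifier. For $p=0.49$ it is universal, and it simulates networks of any depth with polynomially many parameters. Table 1 summarizes the results.

**Table 1.** Top: neurons needed to solve every problem in $\mathbb R^d$ with a linear generator. Bottom: biased coins needed by one neuron to simulate a circuit or network of size $s$.

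| Noise | Examples | Neurons |
|---|---|---|
| Asymmetric | biased coin, exponential, Poisson | exactly 1 |
| Symmetric, not Gaussian | fair coin, uniform, Laplace | exactly 2 |
| Gaussian | | at least $(d/2)^{1/3}$ |

| Generator | Boolean inputs | Real inputs |
|---|---|---|
| Linear | $O(s)$ | $\mathrm{poly}(s,\log(1/\epsilon))$ |
| None (independent weights) | $O(s)$ | $2^{\Omega(d)}$ for some $s=\mathrm{poly}(d)$ |

### 1.1 Related Work

**Generators and Base Networks.** Sieradzki et al. (2022) introduced CFNNs. They proved that a strong generator makes a linear classifier universal on $\mathbb R$, and a network of $2d+1$ neurons universal on $\mathbb R^d$. Cotta et al. (2023) obtained a linear classifier in every dimension. Their generator is a nonlinear network as large as a one-hidden-layer solution of the task. At the other extreme, Dwaracherla et al. (2020) use a linear Gaussian generator with a large ReLU base network. In all these results the nonlinear part grows with the problem. To our knowledge, universality with both parts linear is new.

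**Dropout.** The mean of a linear dropout network is linear (Baldi & Sadowski, 2013). Approximation theorems for dropout (Foong et al., 2020; Manita et al., 2022; Yao, 2026) draw their power from nonlinear activations and show that it survives the noise. Here the noise is the source of the power. Our model without a generator is a perceptron with parallel connections under DropConnect (Wan et al., 2013).

**Universal Approximation.** Leshno et al. (1993) showed that an activation is universal exactly when it is not a polynomial. Theorem 3.1 is a counterpart for noise, with the cumulant generating function in the role of the activation. The exceptional status of the Gaussian, detected through higher cumulants, is familiar from independent component analysis (Comon, 1994).

**Counting Complexity.** Counting the solutions of a subset-sum equation is #P-complete (Faliszewski & Hemaspaandra, 2009). Haase & Kiefer (2016) deduced that quantiles of weighted sums of fair coins are PP-hard under Turing reductions. We borrow the subset-sum encoding of circuits, and Gill's (1977) idea of letting unwanted outcomes cancel in a vote. The new step is to place the informative outcomes exactly at the median using one sum of identical coins. Our lower bound for independent weights uses the link between private coins and sign-rank (Paturi & Simon, 1986).

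### 1.2 Our Contribution

We classify all light-tailed noise distributions by the number of neurons they need for universality (Theorem 3.1). The Gaussian is the only one for which two neurons do not suffice.

We then show that for biased coins the reduction to one neuron is efficient. A linear dropout network simulates every ReLU network, for regression as well as classification, with polynomial overhead in parameters (Theorem 4.1).

Finally, we remove the generator. One neuron with independent unreliable connections is still universal, and it remains efficient on Boolean inputs (Theorem 4.3). On real inputs it can need exponentially more coins than a linear generator does (Theorem 4.4). Section 4.2 draws the consequences for the tradeoff and the conjecture of Sieradzki et al.

## 2 CFNNs with Linear Generators

Let $\operatorname{sgn}(t)$ be $1$ for $t>0$ and $-1$ otherwise. A *base network* with $k$ neurons is a feedforward network in which each neuron applies $\operatorname{sgn}$ to an affine function of $x\in\mathbb R^d$ and of the earlier neurons. The last neuron is the output.

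Fix a real random variable $\xi$, the *noise*. A *linear generator* sets the vector of all weights and biases to $a+Ar$, where $r=(r_1,\dots,r_m)$ consists of independent copies of $\xi$. Only $m$, $a$ and $A$ may depend on the problem. With one neuron, the resulting CFNN is
$$N(x)=\operatorname{sgn}S(x),\qquad S(x)=\ell_0(x)+\sum_{i=1}^m r_i\,\ell_i(x),\tag{1}$$
where the $\ell_i$ are fixed affine functions.

When $\xi\sim\mathrm{Ber}(p)$ we call the $r_i$ *coins*, and we call $S$ a *linear dropout network* of width $m$.

### 2.1 Amplification

**Definition 2.1** (Classification in Probability). A *classification problem* is a continuous function $f:X\to\{-1,1\}$ on a compact set $X\subset\mathbb R^d$. A CFNN $N$ *classifies $f$ in probability* if $\Pr[N(x)=f(x)]>1/2$ for all $x\in X$. It has *advantage* $\gamma$ if this probability is always at least $1/2+\gamma$.

With advantage $\gamma$, the majority of $O(\gamma^{-2}\log(1/\delta))$ runs errs with probability at most $\delta$. All our constructions have positive advantage.

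The definition covers all finite datasets and Boolean functions. By Lusin's theorem it also covers any measurable labeling under any input distribution, up to a set of arbitrarily small probability.

Below, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

## 3 Classification with One or Two Neurons

**Theorem 3.1.** *Let $\xi$ be non-constant, with $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$. Consider CFNNs with a linear generator and noise $\xi$.*

*(a) If $\xi-\mathbb E\xi$ is not symmetric, every problem is classified in probability by one neuron.*

*(b) If $\xi$ is not Gaussian, every problem is classified in probability by two neurons. If $\xi-\mathbb E\xi$ is symmetric, one neuron classifies only linearly separable problems.*

*(c) If $\xi$ is Gaussian, then for every $d$ some problem in $\mathbb R^d$ needs at least $(d/2)^{1/3}$ neurons, even with arbitrary activations.*

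We prove (b) and (c) here. Part (a) needs a finer cancellation and is proved in Appendix A.

Normalize $\xi$ to mean $0$ and variance $1$, and write $K(z)=\log\mathbb Ee^{z\xi}=\sum_j\kappa_jz^j/j!$ near $0$. We use two facts.

*A non-Gaussian $\xi$ has $\kappa_D\ne0$ for infinitely many even $D$.* Otherwise, let $\xi'$ be an independent copy. The characteristic function of $\xi-\xi'$ is the exponential of a polynomial near $0$, and by analyticity on all of $\mathbb R$. Marcinkiewicz's theorem says that only Gaussians have this form. Cramér's theorem says that independent summands of a Gaussian are Gaussian, a contradiction. See Lukacs (1970) for both theorems.

*Independent Gaussians may be used in the constructions.* Replace each by a normalized sum of $M$ fresh copies of $\xi$. Each Gaussian below enters through a single threshold comparison, so by the Berry–Esseen theorem the output probabilities change by $O(M^{-1/2})$, uniformly in $x$. The same holds for $\langle G,v\rangle$ with $G$ a standard Gaussian vector, uniformly over unit vectors $v$. A positive advantage therefore survives for large $M$.

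*Proof of (b).* By the Weierstrass theorem there is a polynomial $q$ with $fq>0$ on $X$. Choose an odd $e\ge\deg q$ with $\kappa_{e+1}\ne0$. We first find affine functions $\ell_i$ and reals $y_i$ with
$$\sum_i y_i\ell_i^{\,j}=0\quad(0\le j<e),\qquad \sum_i y_i\ell_i^{\,e}=q.\tag{2}$$
The $e$-th powers of affine functions span the polynomials of degree at most $e$, so $q=\sum_a c_ah_a^e$ with $h_a$ affine. For $0\le t\le e$ set
$$\ell_{a,t}=t\,h_a,\qquad y_{a,t}=\frac{c_a(-1)^{e-t}}{e!}\binom et.$$
The $e$-th finite difference of $t^j$ is $0$ for $j<e$ and $e!$ for $j=e$, which gives (2).

Let $T=\sum_ir_i\ell_i(x)$ and $Y=\sum_ir_iy_i$. By independence and (2),
$$\mathbb E[Ye^{zT}]=\mathbb E[e^{zT}]\sum_iy_iK'(z\ell_i(x))=\kappa_{e+1}q(x)\frac{z^e}{e!}+O(z^{e+1}).\tag{3}$$
The sum in the middle is a one-hidden-layer network with activation $K'$. Comparing coefficients gives $\mathbb E[YT^j]=0$ for $j<e$, and $\mathbb E[YT^e]=\kappa_{e+1}q(x)$.

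Take independent standard Gaussians $G_1,G_2$ and define the two-neuron CFNN
$$N(x)=\operatorname{sgn}\big(G_2+\eta Y\cdot\operatorname{sgn}(G_1+\epsilon T)\big).$$
By Taylor's theorem, uniformly on $X$,
$$\begin{aligned}\Pr[N(x)=1]-\tfrac12&=\eta\varphi(0)\,\mathbb E\big[Y(2\Phi(\epsilon T)-1)\big]+O(\eta^2)\\&=2\eta\varphi(0)\Big(\Phi^{(e)}(0)\kappa_{e+1}\,q(x)\frac{\epsilon^e}{e!}+O(\epsilon^{e+1})\Big)+O(\eta^2).\end{aligned}$$
Since $e$ is odd, $\Phi^{(e)}(0)\neq0$. Choose $\epsilon>0$ small, and then $\eta$ small with the sign of $\Phi^{(e)}(0)\kappa_{e+1}$. The expression then has the sign of $q$ and is bounded away from $0$ on $X$.

If $\xi$ is symmetric, then $S(x)$ in (1) is symmetric about $\ell_0(x)$. So $\Pr[S(x)>0]>1/2$ forces $\ell_0(x)>0$, and $\Pr[S(x)\le0]>1/2$ forces $\ell_0(x)\le0$. Thus $f=\operatorname{sgn}\ell_0$. ∎

*Proof of (c).* Let $X_+=\bigcup_{j=1}^d\{x:x_j=\|x\|_\infty=j\}$. This compact set is disjoint from $-X_+$ and meets every line through the origin. Let $f=\pm1$ on $\pm X_+$.

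Consider a base network with $k$ neurons. Let $u_i$ be the weights from the input to neuron $i$, and let $Z(x)=(\langle u_i,x\rangle)_{i\le k}$. Let $V$ collect the other parameters, of which there are at most $k(k+1)/2$. The output is a function of the Gaussian vector $(Z(x),V)$.

The conditions $\mathbb EZ(x)=0$ and $\operatorname{Cov}(Z(x),V)=0$ are at most $2k^3$ homogeneous linear equations in $x$. If $2k^3<d$, they have a solution $x\in X_+$. Then $Z(x)$ is centered and independent of $V$, so $(Z(x),V)$ and $(Z(-x),V)$ have the same law. The network cannot be correct at both $x$ and $-x$. ∎

**Computational Complexity.** Suppose that $X\subseteq[-1,1]^d$, that $q$ has bounded degree and bounded coefficients, and that $fq\ge\gamma$ on $X$. Polarization provides $\mathrm{poly}(d)$ terms in (2), with bounded coefficients. The constants in the error terms are moments of bounded order, so they are $\mathrm{poly}(d)$. Hence $\mathrm{poly}(d/\gamma)$ noise inputs and $\mathrm{poly}(d/\gamma)$ votes suffice. This extends the ball example of Sieradzki et al. to all boundaries of bounded degree.

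For a biased coin, one neuron achieves the same bounds. Here $\kappa_3\ne0$, and the analytic function $K(z)-K(-z)$ grows at most linearly on $\mathbb R$. It is therefore not a polynomial, and we can choose $e$ even with $\kappa_{e+1}\neq0$. Use $\operatorname{sgn}(G_1+\epsilon(T-T')+\eta Y)$, with $T'$ an independent copy of $T$. Its probability of output $1$ is
$$\tfrac12+\eta\,\mathbb E\big[Y\varphi(\epsilon(T-T'))\big]+O(\eta^2).$$
Replacing $T$ by $T-T'$ leaves the leading term of (3) unchanged, and $\varphi^{(e)}(0)\ne0$, so the same argument applies.

## 4 CFNNs with Weak Generators

The proofs above pass through a polynomial, which may be far larger than a deep network for the same problem. For dropout this loss can be avoided. From now on $\xi\sim\mathrm{Ber}(p)$ for a fixed rational $p\in(0,1)$ with $p\neq1/2$, and constants may depend on $p$.

**Theorem 4.1.** *Let $g:[0,1]^d\to\mathbb R$ be computed by a ReLU network of any depth with at most $s\ge d$ parameters, each of magnitude at most $2^s$. Let $0<\epsilon<1$. There is a linear dropout network $S$ such that, for all $x\in[0,1]^d$,*
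$$\Pr[S(x)>g(x)-\epsilon]\ge\tfrac12+\gamma,\qquad\Pr[S(x)>g(x)+\epsilon]\le\tfrac12-\gamma .$$
*Its width, the bit length of its coefficients and $\log(1/\gamma)$ are all $\mathrm{poly}(s,\log(1/\epsilon))$.*

In particular, every median of $S(x)$ is within $\epsilon$ of $g(x)$, although the mean of $S$ is affine. The single neuron $\operatorname{sgn}S$ classifies $\operatorname{sgn}g$ in probability on the set where $|g|\ge\epsilon$.

The proof has two steps. The first shows that near its median, a sum of biased coins can imitate any generator. The second constructs a small generator of affine functions whose median is close to $g$. We prove the first step now and the second in Appendix B.

Say that a random affine function $L$ is *sampled by* a circuit of NAND gates if its coefficients are fixed linear combinations of the wire values on a uniformly random input. Wires include both inputs and gate outputs.

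**Lemma 4.2.** *Let $L$ be sampled by a circuit with $s$ wires. Let $\vartheta\in[0,1]$ and $\tau\in(0,1)$, and fix a bounded set of pairs $(x,y)$. There are a linear dropout network $S$ of width $m=O(s+\log(1/\tau))$ and numbers $\lambda\ge2^{-O(m)}$ and $|\zeta|\le\tau$ such that, on this set,*
$$\Pr[S(x)>y]-\tfrac12=\lambda\big(\Pr[L(x)>y]-\vartheta+\zeta\big).$$
*If $L$ does not depend on $x$, neither does $S$.*

*Proof.* Replacing each coin $r$ by $1-r$ if necessary, assume $p<1/2$.

*Encoding the circuit.* For bits $a,b,c$, the equation $a+b+2c-e=2$ has a solution $e\in\{0,1\}$ exactly when $c=\mathrm{NAND}(a,b)$, and that solution is unique. Introduce such a slack bit for every gate.

Take a variable $\sigma_0$, and two variables $\sigma_b,\sigma_b'$ for every wire or slack bit $b$. Each variable is the difference of two fresh coins, so they are independent, identically distributed and symmetric on $\{-1,0,1\}$. Consider the homogeneous equations
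$$\sigma_b+\sigma_b'=\sigma_0\ \text{ for each bit},\qquad\sigma_a+\sigma_b+2\sigma_c-\sigma_e=2\sigma_0\ \text{ for each gate}.$$
Their residuals $R_0,R_1,\dots$ are integers of magnitude at most $7$. So $Z=\sum_i8^iR_i$ vanishes exactly when all the equations hold. Being a linear form in the variables, $Z$ is symmetric about $0$.

When $\sigma_0=1$, the equations force $\{\sigma_b,\sigma_b'\}=\{0,1\}$ for each $b$. There is then exactly one solution for each circuit input, and these solutions are equally likely. Put
$$w=\Pr[Z=0,\sigma_0=1]=\Pr[Z=0,\sigma_0=-1],\qquad w_0=\Pr[Z=0,\sigma_0=0].$$
Both events are nonempty and involve $O(s)$ coins, so $w,w_0\ge2^{-O(s)}$.

*Breaking the symmetry.* With $k$ fresh coins, define
$$V=\sum_{i=0}^{k-1}(2^k+2^i)\,r_i .$$
Distinct outcomes give distinct values, and outcomes with more ones give larger values. Let $P=\Pr[V=0]=(1-p)^k$, let $v_0=2^k\lceil pk/2\rceil$, and let $\rho=p/(1-p)<1$. Every value of $V$ that is at least $v_0$ has probability at most $P\rho^{pk/2}$. This is where the bias is used. Choose $k=O(s+\log(1/\tau))$ so large that
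$$\Pr[V\ge v_0]\ge\tfrac34,\qquad P\le w_0/4,\qquad\rho^{pk/2}\le\tau w .$$

For positive $h\in\mathbb Z+\frac14$, let $J=V+h(\sigma_0-1)$. Let $W=CZ+J$ with an integer $C\ge1+\max|J|$. Then $W=0$ exactly when $Z=0$, $\sigma_0=1$ and $V=0$. This event has probability $\lambda=wP$. Conditioned on it, the $\sigma_b$ are the wire values on a uniform input. Outside it, $|W|\ge1/4$.

*Moving this event to the median.* By the symmetry of $Z$,
$$\begin{aligned}\Pr[W>0]&=\tfrac12(1-w_0-2w)+w(1-P)+w_0\Pr[V>h]+w\Pr[V>2h]\\&=\tfrac12-\lambda+\psi(h),\end{aligned}$$
where $\psi(h)=w_0(\Pr[V>h]-\frac12)+w\Pr[V>2h]$.

At $h=v_0-\frac34$ we have $\psi(h)\ge w_0/4\ge\lambda$, while $\psi(h)<0$ for large $h$. From this starting point, each increase of $h$ by $1$ moves $h$ past one integer and $2h$ past two integers, all at least $v_0$. So it lowers $\psi$ by at most $(w_0+2w)P\rho^{pk/2}\le\tau\lambda$. Some $h$ therefore has $\psi(h)=\lambda(1-\vartheta+\zeta)$ with $|\zeta|\le\tau$.

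*The network.* Let $L_\sigma$ be $L$ with each wire value $b$ replaced by $\sigma_b$. Set $S(x)=\Lambda W+L_\sigma(x)$, where $\Lambda/4$ exceeds every value of $|L_\sigma(x)-y|$ on the given set. Then
$$\Pr[S(x)>y]=\Pr[W>0]+\lambda\Pr[L(x)>y],$$
which is the claim. ∎

The coefficients of $W$ have $O(m)$ bits. So the coefficients of $S$ have polynomial bit length whenever the coefficients defining $L$, and the bound on $(x,y)$, do.

**Fair coins.** For $p=1/2$ the lemma holds with one extra neuron. Let $\sigma_0$ and the $\sigma_b'$ be fair signs, put $\sigma_b=(\sigma_0+\sigma_b')/2$, and build $Z$ from the gate equations alone. The extra neuron turns $O(\log(2/\tau))$ coins into a bit $c$ whose mean $\mu$ satisfies $|1/\mu-(2-\vartheta)|\le\tau$. Then $W=4Z+\sigma_0+2-3c$ has $\lambda=w\mu$ and $\Pr[W>0]=\frac12+\lambda(1/\mu-2)$, as required.

### 4.1 Removing the Generator

In (1), a coin may affect several weights at once. Call $\operatorname{sgn}(u_0+\sum_ju_jx_j)$ an *independent neuron* if $u_0,\dots,u_d$ are affine functions of disjoint sets of coins. This is a single perceptron with parallel connections from each input and from the constant $1$. Each connection is either reliable or works independently with probability $p$.

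**Theorem 4.3.**

*(a) Every problem with $X\subset(0,\infty)^d$ is classified in probability by an independent neuron.*

*(b) Suppose $f:\{-1,1\}^d\to\{-1,1\}$ has a randomized circuit with $s\ge d$ wires that is correct with probability greater than $1/2$ on each input. Then an independent neuron with $O(s)$ coins classifies $f$ with advantage $2^{-O(s)}$.*

*(c) The families of Boolean functions classified in probability by one neuron with polynomially many coins are exactly those in PP/poly. This holds both for independent neurons and for linear generators.*

The condition in (a) can always be met by translating the data. The proof is in Appendix C.

On real inputs, the linear generator in Theorem 4.1 cannot be removed without losing efficiency. Appendix D proves the following.

**Theorem 4.4.** *For every even $d$ there is a problem in $(0,\infty)^d$ that a linear dropout network of width $\mathrm{poly}(d)$ classifies in probability, while every independent neuron needs $2^{\Omega(d)}$ coins, whatever its real coefficients.*

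### 4.2 Data Complexity vs. Random Complexity

Sieradzki et al. define $DC$ and $RC$ as the numbers of neurons on the paths to the output from the data and from the noise. They suggest that a problem can be solved along a line on which one is traded for the other. They also conjecture that the minimum of $DC+RC$ is attained only by networks that flip coins.

Theorem 4.3 settles both points. An independent neuron has $DC=RC=1$, so the two quantities reach their least values together, for every problem. The conjecture thus holds for every problem that needs more than two deterministic neurons. If one prefers to count the sum that forms each weight as a linear neuron, then $RC\le d+2$, still regardless of the problem. With a linear generator, a growing number of base neurons is forced only by Gaussian noise (Theorem 3.1).

**Counting parameters.** On Boolean inputs, deterministic ReLU or sign networks of polynomial size and bit length compute exactly P/poly. By Theorem 4.3(c), one coin-flipping neuron is superpolynomially more succinct than all such networks on some problem if and only if $\mathrm{PP}\not\subseteq\mathrm{P/poly}$. Since $\mathrm{NP}\subseteq\mathrm{PP}$, this is the case unless the polynomial hierarchy collapses (Karp & Lipton, 1980).

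**Counting votes.** Theorem 4.3(b) uses $2^{O(s)}$ votes, and this is optimal in the worst case under any generator. Inner product modulo 2 has circuits with $s=O(d)$ wires. Suppose the majority of $n$ independent random halfspaces computes it with probability $2/3$ on each input. Then one halfspace has advantage $\Omega(1/n)$. By Hoeffding's inequality and a union bound, a fixed majority of $O(dn^2)$ halfspaces computes the function. Such a majority needs $2^{\Omega(d)}$ halfspaces (Nisan, 1993), so $n=2^{\Omega(s)}$.

## 5 Conclusion

With asymmetric light-tailed noise, amplification can replace every hidden nonlinearity of a network, including those of the generator. With biased coins it does so at a polynomial cost in parameters. The cost that remains is the number of votes.

These are representation theorems. The constructions use finely tuned weights of very different magnitudes, and we make no claim that training finds them. We do not know whether Theorem 3.1 holds without the tail assumption, or which continuous noise distributions allow an efficient simulation with a bounded number of neurons. It is also open which problems a linear dropout network can solve with polynomially many votes, beyond those of bounded degree.

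## References

Baldi, P. and Sadowski, P. Understanding dropout. *NeurIPS*, 2013.

Comon, P. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

Cotta, L., Yehuda, G., Schuster, A., and Maddison, C. J. Probabilistic invariant learning with randomized linear classifiers. *NeurIPS*, 2023.

Dwaracherla, V., Lu, X., Ibrahimi, M., Osband, I., Wen, Z., and Van Roy, B. Hypermodels for exploration. *ICLR*, 2020.

Faliszewski, P. and Hemaspaandra, L. The complexity of power-index comparison. *Theoret. Comput. Sci.*, 410, 2009.

Foong, A. Y. K., Burt, D. R., Li, Y., and Turner, R. E. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

Gill, J. Computational complexity of probabilistic Turing machines. *SIAM J. Comput.*, 6, 1977.

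Haase, C. and Kiefer, S. The complexity of the Kth largest subset problem and related problems. *Inform. Process. Lett.*, 116, 2016.

Karp, R. M. and Lipton, R. J. Some connections between nonuniform and uniform complexity classes. *STOC*, 1980.

Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

Lukacs, E. *Characteristic Functions*, 2nd ed. Griffin, 1970.

Manita, O. A., Peletier, M. A., Portegies, J. W., Sanders, J., and Senen-Cerda, A. Universal approximation in dropout neural networks. *JMLR*, 23, 2022.

Muroga, S. *Threshold Logic and Its Applications*. Wiley, 1971.

Nisan, N. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

Paturi, R. and Simon, J. Probabilistic communication complexity. *J. Comput. Syst. Sci.*, 33, 1986.

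Radzik, T. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

Seymour, P. D. and Zaslavsky, T. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.*, 52, 1984.

Sieradzki, Y., Hodos, N., Yehuda, G., and Schuster, A. Coin-flipping neural networks. *ICML*, 2022. arXiv:2206.09182.

Wan, L., Zeiler, M., Zhang, S., LeCun, Y., and Fergus, R. Regularization of neural networks using DropConnect. *ICML*, 2013.

Yao, J.-H. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

## A Proof of Theorem 3.1(a)

Asymmetry guarantees just one nonzero odd cumulant. We therefore store the problem in an even cumulant and use the odd one to read it.

Let $k\ge3$ be the least odd index with $\kappa_k\neq0$. It exists, since otherwise $\xi$ and $-\xi$ would have the same moment generating function. Choose a polynomial $q$ with $fq>0$ on $X$, and an even $D\ge\max(2,\deg q)$ with $\kappa_D\ne0$. Let $Q$ be the homogeneous polynomial of degree $D$ with $Q(x,1)=q(x)$.

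The sign of a linear form is unchanged by positive scaling, so we may work with $v=(x,1)/\|(x,1)\|_2$. On $X$, both $v_{d+1}$ and $f(x)Q(v)$ are bounded below by a positive constant. All estimates below are uniform over unit vectors $v$.

**Storing the problem.** We use the theorem of Seymour & Zaslavsky (1984). It states that on a path-connected space with a finite measure of full support, any finitely many continuous integrable functions have their means equal to their unweighted averages over some common finite set.

Monomials are linearly independent on the closed unit ball $B\subset\mathbb R^{d+1}$. So there is a polynomial $h$ for which $\int_Bh(a)\langle a,v\rangle^j\,da$ equals $0$ for $0\le j<D$ and equals $Q(v)$ for $j=D$. For small $\delta>0$, the density $1+\delta h$ is positive on $B$. Apply the theorem to this density and to the monomials of degree at most $D$.

By the rotation invariance of $B$, we obtain points $a_i$ such that, on unit vectors, $\sum_i\langle a_i,v\rangle^j$ is constant for $j<D$. For $j=D$ it is a constant plus a positive multiple of $Q(v)$. Define
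$$T(v)=\sum_i(r_i-r_i')\langle a_i,v\rangle .$$
This variable is symmetric, and its cumulant of even order $j$ is $2\kappa_j\sum_i\langle a_i,v\rangle^j$. A moment is the cumulant of the same order plus a polynomial in lower cumulants. Hence there are constants $\mu_j$ and $\beta\ne0$ with
$$\mathbb ET^j=\mu_j\quad(j<D),\qquad\mathbb ET^D=\mu_D+\beta Q(v).\tag{4}$$

**Reading it.** The $k$-th powers of linear forms span the forms of degree $k$. Since $k$ is odd, coefficients can be absorbed into the powers. So there are vectors $b_i$ with $\kappa_k\sum_i\langle b_i,v\rangle^k=k!\,v_{d+1}\|v\|_2^{k-1}$.

With fresh noise, let $U(v)=\sum_ir_i''\langle b_i,v\rangle$. Its odd cumulants of order below $k$ vanish. So do its odd moments of order below $k$, and $\mathbb EU^k=k!\,v_{d+1}$.

For a standard Gaussian vector $G$, consider the random linear form
$$S(v)=\langle G,v\rangle+\epsilon T(v)+\eta U(v)+\alpha\eta^kv_{d+1}.$$
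The function $F_v(t)=\mathbb E\Phi(t+\epsilon T(v))-\frac12$ is odd, and each of its derivatives is bounded uniformly in $v$. For fixed $\epsilon$ and $\alpha$, Taylor's theorem gives
$$\begin{aligned}\Pr[S(v)>0]-\tfrac12&=\mathbb EF_v(\eta U+\alpha\eta^kv_{d+1})\\&=\eta^kv_{d+1}\big(\alpha F_v'(0)+F_v^{(k)}(0)\big)+O(\eta^{k+1}).\end{aligned}\tag{5}$$
By (4), for $j\in\{1,k\}$,
$$F_v^{(j)}(0)=A_j+\frac{\epsilon^D}{D!}\beta Q(v)\Phi^{(j+D)}(0)+O(\epsilon^{D+1}),$$
where $A_j=\sum_{i\le D}\Phi^{(j+i)}(0)\mu_i\epsilon^i/i!=\Phi^{(j)}(0)+O(\epsilon)$ does not depend on $v$.

Take $\alpha=-A_k/A_1$. The bracket in (5) becomes $\epsilon^D\beta\Delta\,Q(v)/D!+O(\epsilon^{D+1})$, where
$$\Delta=\Phi^{(k+D)}(0)-\frac{\Phi^{(k)}(0)\,\Phi^{(D+1)}(0)}{\Phi'(0)}=\pm\varphi(0)\big((k+D-2)!!-(k-2)!!\,(D-1)!!\big).$$
Here we used $\Phi^{(2i+1)}(0)=(-1)^i(2i-1)!!\,\varphi(0)$. Since $k\ge3$, we have $k(k+2)\cdots(k+D-2)>(D-1)!!$, so $\Delta\ne0$.

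Choose $\epsilon>0$ small and then $\eta>0$ small. Now (5) has the sign of $\beta\Delta f(x)$ and is bounded away from $0$ on $X$. As $S(v)$ has a density, one of $\operatorname{sgn}(\pm S)$ classifies $f$ with positive advantage. Finally, replace $G$ as in Section 3. ∎

## B Proof of Theorem 4.1

Write "poly" for $\mathrm{poly}(s,\log(1/\epsilon))$. The function $g$ is bounded by $2^{\mathrm{poly}}$ and is $2^{\mathrm{poly}}$-Lipschitz, both in its input and in its parameters. It can therefore be evaluated to poly bits by a Boolean circuit of size poly.

**Writing $g$ as a mean.** Let $\tilde g(v)=g(|v_1|,\dots,|v_d|)$ on $[-1,1]^d$, extended with period $2$. Let $v$ be uniform on this cube. The Fejér mean of order $K$ is
$$g_K(x)=\mathbb E_v\Big[\tilde g(v)\sum_{k\in\{-K,\dots,K\}^d}\omega(k)\cos(\pi\langle k,x-v\rangle)\Big],\qquad\omega(k)=\prod_j\Big(1-\frac{|k_j|}K\Big).$$
The one-dimensional Fejér kernel is a probability density with first absolute moment $O(\log K/K)$. So $|g_K-g|\le\epsilon/8$ on $[0,1]^d$ for a power of two $K=2^{\mathrm{poly}}$.

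Let $k$ be a uniform element of $\{-K,\dots,K-1\}^d$ multiplied by an independent fair sign. Define the random function
$$A(t)=(2K)^d\,\omega(k)\,\tilde g(v)\cos\big(\pi(t-\langle k,v\rangle)\big).$$
Then $\mathbb Ek=0$ and $\mathbb EA(\langle k,x\rangle)=g_K(x)$. Let $H=2^{\mathrm{poly}}$ bound $|A|$, $|A'|$ and $|g|+1$.

**Turning the mean into a median.** Let $B=2dK$ and $M=\lceil16H^2/\epsilon\rceil$. Draw $t$ uniformly from $[-B,B]$, independently of $k$ and $v$, and define the random affine function
$$L^*(x)=M(\langle k,x\rangle-t)+A(t).$$
Fix $x$, $k$, $v$ and a level $y$ with $|y|\le H$. Since $M>H$, the value $L^*(x)$ is strictly decreasing in $t$. It equals $y$ at a point $t^*$ with $t^*=\langle k,x\rangle+(A(t^*)-y)/M$. Thus $|t^*-\langle k,x\rangle|\le2H/M\le1$, which gives
$$t^*\in[-B,B],\qquad|A(t^*)-A(\langle k,x\rangle)|\le2H^2/M\le\epsilon/8 .$$
Averaging over $k$ and $v$,
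$$\Pr[L^*(x)>y]=\frac12+\frac{\mathbb Et^*}{2B}=\frac12+\frac{g(x)-y+\delta}{2BM}\qquad\text{for some }|\delta|\le\frac\epsilon4.\tag{6}$$

**Passing to coins.** Truncate $t$ and $v$ to poly random bits, and evaluate $A$ to poly bits. This gives an affine function $L$, sampled by a circuit of size poly, with $|L-L^*|\le\epsilon/2$ on the cube.

Put $\gamma_0=\epsilon/(8BM)$. By (6) at $y=g(x)\mp\epsilon/2$,
$$\Pr[L(x)>g(x)-\epsilon]\ge\tfrac12+\gamma_0,\qquad\Pr[L(x)>g(x)+\epsilon]\le\tfrac12-\gamma_0 .$$
Apply Lemma 4.2 on $[0,1]^d\times[-H,H]$ with $\vartheta=1/2$ and $\tau=\gamma_0/2$. The theorem follows with $\gamma=\lambda\gamma_0/2$. ∎

## C Proof of Theorem 4.3

### C.1 Real inputs

We first construct independent weights with unrestricted laws, and then replace them by sums of coins.

Let $X\subseteq[1/C,C]^d$. Cover $X$ by finitely many open boxes $I_k=\prod_jI_{kj}\subseteq(1/(2C),2C)^d$, indexed by $k\ge1$, such that the closure of $I_k$ meets only one class, with label $f_k$. By compactness there is $\eta\in(0,\frac12)$ such that
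$$x\in X,\quad|t-1|<\eta,\quad tx\in I_k\quad\Longrightarrow\quad f(x)=f_k.$$
Take smooth nonnegative functions $b_{kj}$ and $b$ that are positive exactly on $I_{kj}$ and on $(1-\eta,1+\eta)$, respectively. Put $T_k=(2C)^{2k}$. The intervals $(T_k/(2C),\,2CT_k)$ are disjoint and lie to the right of $1$.

The function $\chi(t)=\max(0,1-|t|)\cos(\pi t/2)$ is a characteristic function. Its density is the average of the two shifts of $(1-\cos u)/(\pi u^2)$ by $\pm\pi/2$, which is at least $c/(1+u^2)$ for some $c>0$. For small $\delta>0$, the following are therefore characteristic functions too:
$$\chi_0(t)=\chi(t)+i\delta\operatorname{sgn}(t)\sum_kf_k\,b(|t|/T_k),\qquad\chi_j(t)=\chi(t)+\delta\sum_kb_{kj}(|t|/T_k).$$
Indeed, each perturbation adds to the density $\delta$ times a real Schwartz function of integral $0$.

Let $u_0,\dots,u_d$ be independent with these characteristic functions. The Fourier inversion formula gives, for $x\in X$,
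$$\begin{aligned}\Pr\Big[u_0+\sum_ju_jx_j>0\Big]-\frac12&=\frac1\pi\int_0^\infty\operatorname{Im}\Big(\chi_0(t)\prod_{j\ge1}\chi_j(tx_j)\Big)\frac{dt}t\\&=\frac{\delta^{d+1}}\pi\sum_kf_k\int b(t)\prod_{j\ge1}b_{kj}(tx_j)\,\frac{dt}t .\end{aligned}$$
Every nonzero term has the sign $f(x)$, and the term of a box containing $x$ is nonzero. By continuity and compactness, the advantage is positive.

Next replace each weight by a uniform choice among $2^n$ of its quantiles, within Kolmogorov distance $2^{-n}$. This changes the probability by at most $(d+1)2^{-n}$, so for large $n$ the advantage stays positive. Each weight is now bounded and sampled by a circuit.

Finally, replace the weights one at a time using Lemma 4.2, with fresh coins and $\vartheta=1/2$. Given the other weights, the neuron outputs $1$ exactly when $u_j>y$. The level $y$ ranges over a bounded set, because $x_j\ge1/C$ (with $x_0=1$). If the current advantage is $\gamma$ and we take $\tau=\gamma/2$, the new advantage is at least $\lambda\gamma/2$. After $d+1$ steps we have an independent neuron, which proves (a).

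### C.2 Boolean inputs

Write $p=\alpha/\beta$ with integers $0<\alpha<\beta$. Let $B>2\beta$ be a fixed power of two, and let $R=B^d$. For $1\le j\le d$ put
$$u_j=B^{j-1}(\beta r_j-\alpha).$$
The integer $t=\sum_ju_jx_j$ has mean $0$, and $|t|<R$. Its $j$-th signed digit in base $B$ is $(\beta-\alpha)x_j$ or $-\alpha x_j$. Since $\beta-\alpha\ne\alpha$, this digit determines $x_j$. A circuit of size $O(d)$ recovers $x$ from $t$ by adding $B/2$ to every digit and reading the result.

Let $k$ be uniform on $\{-R,\dots,R-1\}$. Let $F\in\{-1,1\}$ be the result of decoding $k$ in this way and running the given randomized circuit. The value of $F$ on invalid codes is arbitrary. The variable $L=-k+F/2$ is sampled by a circuit with $O(s)$ wires.

We have $t+L>0$ exactly when $k<t$, or when $k=t$ and $F=1$. Let $a(x)$ be the probability that the given circuit outputs $1$ on $x$. Since $\mathbb Et=0$,
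$$\Pr[t+L>0]=\frac{R+a(x)}{2R}.$$
Also $f(x)(a(x)-\frac12)\ge2^{-s}$, because $a(x)$ is a multiple of $2^{-s}$.

Apply Lemma 4.2 to $L$ on $|y|\le R$, with $\vartheta=(R+\frac12)/(2R)$ and $\tau=2^{-s}/(4R)$. Use the resulting sum of fresh coins as the bias $u_0$. Setting $y=-t$ and averaging over $t$ shows that the neuron has advantage at least $\lambda\tau=2^{-O(s)}$. This proves (b).

For (c), part (b) shows that every family in PP/poly is obtained. Conversely, the expression $S$ in (1) is an affine function of the polynomially many bits $r_i$, $\mathbf 1[x_j=1]$ and $r_i\mathbf 1[x_j=1]$. A threshold function of $n$ bits can be realized with integer weights of $O(n\log n)$ bits (Muroga, 1971). With these weights as advice, the neuron is a polynomial-time computation with coins of rational bias, correct with probability greater than $1/2$. Such coins can be simulated in PP (Haase & Kiefer, 2016, Lemma 1), so the family lies in PP/poly. ∎

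## D Proof of Theorem 4.4

Let $d=2h$, and define
$$X=\{(ta,b):a,b\in\{1,2\}^h,\ |\ln t|\le\tfrac14\},\qquad f(ta,b)=(-1)^{\sum_j(a_j-1)(b_j-1)}.$$
Since $e^{1/4}<2e^{-1/4}$, a ramp function recovers each $a_j$ from $ta_j$. A ReLU network of polynomial size therefore equals $f$ on $X$. After rescaling the input, Theorem 4.1 with $\epsilon=1/2$ gives the upper bound.

The lower bound uses two published results.

* **Forster (2002).** A real matrix whose entries have the strict signs of a $2^h\times2^h$ Hadamard matrix has rank at least $2^{h/2}$.
* **Goemans' lemma (see Radzik, 1992).** Let $c\in\mathbb R^n$ and $y_1,\dots,y_q\in\{-1,0,1\}^n$. If $0<\langle y_{i+1},c\rangle\le\frac12\langle y_i,c\rangle$ for all $i<q$, then $q=O(n\log n)$.

Suppose an independent neuron with $m$ coins classifies $f$ in probability. By adding unused coins, assume $m\ge d$. If $p$ has denominator $\beta$, all probabilities are multiples of $\beta^{-m}$. So the advantage is at least $\gamma=\beta^{-m}/2$.

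On input $(ta,b)$ the neuron computes $\operatorname{sgn}(tA_a+B_b)$, where $A_a=\sum_{j\le h}u_ja_j$ and $B_b=u_0+\sum_{j\le h}u_{h+j}b_j$. These two variables are independent.

**Smoothing.** Let $G$ be an independent standard Gaussian. Choose $\nu=\Theta(m^{-1/2})$ with $\Pr[|\nu G|>\frac14]\le\gamma/2$, and define
$$M(a,b)=\Pr[e^{\nu G}A_a+B_b>0]-\tfrac12 .$$
Then $f(a,b)M(a,b)\ge(1-\gamma/2)\gamma-\gamma/4\ge\gamma/2$.

**Few scales.** Over all $a$ and all outcomes of the coins, the values of $A_a$ are subset sums of $O(m)$ fixed reals. Choose the largest nonzero magnitude, then the largest one that is at most half of it, and so on. By Goemans' lemma this stops after $O(m\log m)$ steps.

The logarithms of the nonzero magnitudes are therefore covered by $O(m^2)$ intervals $[c_i,c_i+\nu]$. Assign each nonzero value to one *class* $(\pm,i)$, and write it as $\pm e^{c_i+\nu\theta}$ with $\theta\in[0,1]$.

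**Low rank.** Conditioned on such a value of $A_a$, the probability in the definition of $M$ equals
$$\int\Pr[\pm e^{c_i+\nu y}+B_b>0]\,\varphi(y-\theta)\,dy .$$
Expand $\varphi(y-\theta)=\varphi(y)\sum_j\theta^j\mathrm{He}_j(y)/j!$ in Hermite polynomials. Since $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$, dropping the terms with $j\ge J$ costs at most $\sum_{j\ge J}(j!)^{-1/2}$. This is less than $\gamma/2$ for some $J=O(m)$.

What remains is a polynomial in $\theta$ of degree less than $J$, whose coefficients depend only on $b$ and on the class. Averaging over $A_a$ gives one product of a function of $a$ and a function of $b$ for each class and each power of $\theta$. The event $A_a=0$ and the constant $\frac12$ contribute two more products.

So $M$ differs entrywise by less than $\gamma/2$ from a matrix of rank $O(m^3)$. That matrix has the strict signs of the Hadamard matrix $(f(a,b))_{a,b}$. Forster's theorem gives $m^3=\Omega(2^{d/4})$, and hence $m=\Omega(2^{d/12})$. ∎
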